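# Mixtures of exponential tilts in dynamic importance sampling: Lower bounds and optimal variance rates for smooth costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the importance sampling schemes that Dupuis and Wang derive from subsolutions of an Isaacs equation, each increment is drawn from a state-dependent mixture of $K$ exponential tilts. This paper asks how small the relative variance can be when the tilts and weights may depend arbitrarily on $n$ and on the past. We consider $E\exp\{-nF(X_n)\}$, where $X_n$ is the mean of $n$ iid vectors with all exponential moments and a density component bounded below on a ball. The cost $F$ is Lipschitz, and is smooth near the $J$ minimizers of the large deviation problem, which are assumed nondegenerate. The relative variance can tend to zero if and only if $K\ge J$. If the Hessian of $F$ has a positive eigenvalue at a minimizer, no number of tilts improves on the order $1/n$. In one dimension, with $F''<0$ at every minimizer, the optimal order is $n^{1-2K}$ when $J=1$, and we find the constant. When $2\le J\le K$ it is $n^{-2\lfloor K/J\rfloor}$, multiplied by $\log n$ exactly when $J$ divides $K$.

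## 1 Introduction and background

Dupuis and Wang [3, 4, 5] showed how to design importance sampling schemes through a differential game and its Isaacs equation. In [4] a generalized subsolution/control with $K$ components prescribes, at each step, a mixture of $K$ exponential changes of measure. The subsolution bounds the decay rate of the second moment, and this bound can be brought arbitrarily close to the limit imposed by Jensen's inequality.

That limit says nothing about the variance itself, which is zero for the ideal change of measure. Our aim is to find how closely mixtures of $K$ tilts can approach the ideal. We study the expectations $E\exp\{-nF(X_n)\}$ of [4, Sections 3.2.2 and 4.3], for iid increments and under the smoothness and nondegeneracy assumptions of Condition 2.1 below. In [4] the mixture serves to smooth a minimum of affine functions. We show that it can also act as a quadrature rule. If $F$ has a negative definite Hessian at each minimizer, a fixed $K$ suffices for any prescribed polynomial accuracy. One positive eigenvalue limits every mixture to relative variance of order $1/n$.

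Several earlier works go beyond logarithmic efficiency. Blanchet, Leder and Glynn [1] obtain bounded relative error for regular convex target sets by state-dependent tilting. For small noise diffusions, Vanden-Eijnden and Weare [13] obtain vanishing relative error, and Spiliopoulos [12] gives an asymptotic expansion of the second moment. Leach, Lin and Morzfeld [7] use formal expansions to show that symmetrization improves the relative variance from first to second order in the noise. Li, Reimann, Schorlepp and Stadler [8] obtain vanishing relative error for localized estimators of Gaussian probabilities by leaving the exponential family. These works analyze particular samplers. We know of no earlier determination of the optimal variance over all dynamic mixtures of $K$ tilts.

Some of our tools come from the theory of mixture models. Approximation by Gauss quadrature was used by Wu and Verdú [14], and lower bounds from the rank of a moment matrix by Ma, Wu and Yang [10]; see also Lindsay [9]. The obstruction for convex costs is a form of the overdispersion of mixtures studied by Shaked [11]. The asymptotic series in the appendix follows the method of Fleming and Souganidis [6].

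Section 2 states the results and gives an example. Section 3 reduces the variance to a sum of one-step approximation errors. Section 4 constructs the schemes, and Section 5 proves the lower bounds. The construction of an auxiliary distribution is deferred to an appendix.

## 2 The main results

### 2.1 Basic setup

Under $P$, let $Y_1,\dots,Y_n$ be iid with law $\mu$ on $\mathbb R^d$. Set $X_j=(Y_1+\dots+Y_j)/n$ and $t_j=j/n$. Let $H$ be the log-moment generating function of $\mu$, and $L$ its convex conjugate. We wish to estimate
$$\theta_n=EG,\qquad G=e^{-nF(X_n)}.$$
The following is assumed throughout.

**Condition 2.1**

1. $H$ is finite on $\mathbb R^d$, and $\mu(dy)\ge c\,dy$ on some open ball $B$, for some $c>0$.
2. $F:\mathbb R^d\to\mathbb R$ is Lipschitz, and $L+F$ has finitely many global minimizers $\beta_1,\dots,\beta_J$. Near each of them $L$ and $F$ are $C^\infty$, and $D^2(L+F)(\beta_i)$ is positive definite.

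Write
$$\gamma=\min(L+F),\quad \alpha_i=DL(\beta_i)=-DF(\beta_i),\quad \Sigma_i=D^2H(\alpha_i),\quad \Phi_i=D^2F(\beta_i).$$
The $\alpha_i$ are distinct, because $\beta_i=DH(\alpha_i)$. We drop the index when $J=1$.

One-step distributions are identified with their densities with respect to $\mu$. The tilt with parameter $a$ is $e_a(y)=e^{\langle a,y\rangle-H(a)}$. Let $\mathcal M_K$ be the set of convex combinations of at most $K$ tilts, and $\mathcal M_\infty$ the set of all mixtures $\int e_a\,\rho(da)$.

**Definition 2.2** A *$K$-scheme* is a law $Q$ under which the conditional density of $Y_{j+1}$ is some $q_j\in\mathcal M_K$. The density $q_j$ may depend on $n$, on $j$, and measurably on $Y_1,\dots,Y_j$. The associated estimator is $Z=G/\prod_{j<n}q_j(Y_{j+1})$, and
$$R_n(K)=\inf\{\operatorname{Var}_Q(Z)/\theta_n^2:\ Q\text{ is a $K$-scheme}\}.$$

For iid increments this class contains every scheme of the form [4, (2.5)–(2.6)].

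### 2.2 Statement of the theorems

The symbols $c,C$ denote positive constants that do not depend on $n$, the step, the past or the scheme. They may depend on $\mu$, $F$ and $K$. Inequalities are asserted for all large $n$.

**Theorem 2.3** *Assume Condition 2.1.*

*(a) If $K<J$ then $R_n(K)\ge c$. If $K\ge J$ then $R_n(K)\le C/n$.*

*(b) If some $\Phi_i$ has a positive eigenvalue, then $R_n(\infty)\ge c/n$.*

*(c) Suppose that every $\Phi_i$ is negative definite. Then $R_n(K)\ge c/n$ if $K\le d$, and $R_n(K)\le Cn^{-2}\log n$ if $K\ge\max(J,d+1)$. Moreover, for each integer $m\ge1$,*
$$R_n(K)\le Cn^{-m}\ \text{ if }K\ge J\tbinom{d+m}{d},\qquad R_n(K)\ge cn^{-2m}\ \text{ if }K<J\tbinom{d+m}{d}.$$

In one dimension the bounds can be made to match. Let $\pi_{k,a}$ be the monic orthogonal polynomial of degree $k$ in $L^2(e_a\,d\mu)$, and let $\tau_k(a)$ be its norm.

**Theorem 2.4** *Assume Condition 2.1 with $d=J=1$, and let*
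$$A_K=\left(\frac{K!\,\tau_{2K}(\alpha)}{(2K)!}\right)^2\int_0^1\left(\frac{\Phi}{1+s\Sigma\Phi}\right)^{2K}ds .$$
*If $\Phi<0$, then $n^{2K-1}R_n(K)\to A_K$ for every finite $K$. If $\Phi>0$, then $nR_n(K)\to A_1$ for every $1\le K\le\infty$.*

**Theorem 2.5** *Assume Condition 2.1 with $d=1$, $J\ge2$ and $\Phi_i<0$ for all $i$. Let $J\le K<\infty$ and $m=\lfloor K/J\rfloor$. Then*
$$R_n(K)\asymp\begin{cases}n^{-2m}\log n&\text{if $J$ divides $K$,}\\ n^{-2m}&\text{otherwise.}\end{cases}$$

### 2.3 Example: Normal random variables

Take $\mu=N(0,1)$, so that $\tau_{2K}^2=(2K)!$, and let
$$F(x)=b\sqrt{1+(x-1)^2}-x.$$
For $b>-1$ the only minimizer is $1$, and $\Phi=b$. For $b=-2$ the minimizers are $1\pm\sqrt3$, and $\Phi_i=-1/4$. The theorems give the following.

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|
| $b=1/2$ | $\sim\frac1{12n}$ | $\sim\frac1{12n}$ | $\sim\frac1{12n}$ | $\sim\frac1{12n}$ |
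| $b=-1/2$ | $\sim\frac1{4n}$ | $\sim\frac7{144n^3}$ | $\sim\frac{31}{3200n^5}$ | $\sim\frac{127}{62720n^7}$ |
| $b=-2$ | $\ge c$ | $\asymp n^{-2}\log n$ | $\asymp n^{-2}$ | $\asymp n^{-4}\log n$ |

Table 1. The optimal relative variance $R_n(K)$.

### 2.4 Discussion

Near an optimal trajectory, the ideal density of an increment is approximately a tilt multiplied by $\exp\{\langle y,Sy\rangle/2n\}$. The eigenvalues of $S$ have signs opposite to those of $\Phi_i$. If $S$ is positive definite, this factor is the Laplace transform of a narrow Gaussian, which a quadrature rule can imitate. If $S$ has a negative eigenvalue, no positive mixture can reproduce it. With several minimizers, the $K$ tilts must be shared until the path reveals which minimizer it is approaching. This takes order $\log n$ steps, and in Theorem 2.5 these few steps determine the variance.

**Remark 2.1** Our schemes depend on $n$, and their controls are bounded and measurable but need not be Lipschitz. For $J=1$ they are functions of $(X_j,j)$. For $J\ge2$ they also use $J$ recursively updated weights.

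**Remark 2.2** For $d\ge2$ and negative definite Hessians, Theorem 2.3(c) shows that the exponent of $1/n$ grows like $(K/J)^{1/d}$, but does not determine it exactly. We do not treat Markov increments, indicator functions, or costs with a corner at a minimizer, such as the numerical example of [4, Section 4.3].

## 3 Reduction to a single step

### 3.1 A reference distribution

We first replace the zero-variance distribution by one whose transition densities are explicit. Let
$$T_i(r)=\{(x,t):0\le t\le1,\ |x-t\beta_i|\le r\}.$$
Given a function $u^i$, let $P^i$ be the law under which $Y_{j+1}$ has conditional density
$$p^i_j(y)\propto\exp\{-nu^i(X_j+y/n,\,t_{j+1})\}.$$
Given weights $w_i(0)$ summing to one, let $\tilde P=\sum_iw_i(0)P^i$. Its conditional densities are
$$p_j=\sum_iw_i(j)\,p_j^i,$$
where $w_i(j)$ is the posterior probability of the index $i$ given $Y_1,\dots,Y_j$. Put $s_j=1-\max_iw_i(j)$. We write $\tilde E$ for expectation under $\tilde P$, $\|\cdot\|_4$ for the norm of $L^4(\tilde P)$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$.

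**Proposition 3.1** *Fix $M\in\mathbb N$. There are weights $w_i(0)\ge c$ and smooth functions $u^i$ on $\mathbb R^d\times[0,1]$, both depending on $n$, with the following properties.*

*(a) The derivatives of $u^i$ of each positive order are bounded uniformly in $n$. On some fixed $T_i(r_0)$, $u^i$ converges with all its derivatives, at rate $O(1/n)$, to a smooth function $U^i$ satisfying*
$$DU^i(t\beta_i,t)=-\alpha_i,\qquad D^2U^i(t\beta_i,t)=\Phi_i\big(I+(1-t)\Sigma_i\Phi_i\big)^{-1}.\tag{3.1}$$

*(b) For each fixed $r>0$, $P^i\{(X_j,t_j)\notin T_i(r)\text{ for some }j\le n\}\le Ce^{-cn}$.*

*(c) $G\,dP=\theta_n\zeta\,d\tilde P$, where $\|\zeta-1\|_4\le Cn^{-M}$.*

*(d) $\tilde Es_j\le Ce^{-cj}$ for $0\le j\le n$.*

The proof is in the appendix.

The Hessian in (3.1) is congruent to a matrix with eigenvalues $\lambda/(1+(1-t)\lambda)$, where $\lambda>-1$ runs through the eigenvalues of $\Sigma_i^{1/2}\Phi_i\Sigma_i^{1/2}$. Its eigenvalues therefore have the same signs as those of $\Phi_i$.

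Let $\Delta=\min_{i\ne k}|\alpha_i-\alpha_k|$, with $\Delta=1$ if $J=1$. Fix $r<r_0/2$ so small that the following hold on $T_i=T_i(r)$:

- $|DU^i+\alpha_i|\le\Delta/10$;
- $D^2U^i\le-cI$, if $\Phi_i$ is negative definite;
- $D^2U^i$ has an eigenvalue at least $c$, if $\Phi_i$ has a positive eigenvalue.

### 3.2 Form of the transition densities

Let $\varepsilon=n^{-1/2}$. We write $f\lesssim\eta$ if $|f(y)|\le C\eta e^{C|y|}$ for all $y$, and we call $(x,t)=(X_j,t_j)$ the state. With $a=a_i=-Du^i(x,t_{j+1})$, we have $p^i_j(y)=e_a(y)\varphi(\varepsilon y)$, where
$$\varphi(z)=\varphi(0)\exp\big\{-n[u^i(x+\varepsilon z,t_{j+1})-u^i(x,t_{j+1})+\varepsilon\langle a,z\rangle]\big\}.$$
At $z=\varepsilon y$ the exponent is bounded by $C|y|$. Its gradient is bounded by $C|z|$, and its higher derivatives are bounded. Hence $D\varphi(0)=0$, and every derivative of $\varphi$, evaluated at $\varepsilon y$, is $\lesssim1$. Taylor's theorem and $\int p^i_j\,d\mu=1$ give $\varphi(0)=1+O(1/n)$ and
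$$p_j^i-e_a\lesssim n^{-1},\qquad|\log p^i_j(y)|\le C(1+|y|).\tag{3.2}$$
If the state is in $T_i$, then also
$$\varphi(z)=e^{\langle z,Sz\rangle/2}+O(\varepsilon),\qquad S=-D^2U^i(x,t).\tag{3.3}$$
This holds uniformly for bounded $z$, and may be differentiated any number of times.

### 3.3 Bounds on the variance

For $0<\lambda<1$ define
$$\chi(p,q)^2=\int\frac{(p-q)^2}{q}\,d\mu,\qquad\delta_\lambda(p,q)^2=\int\frac{(p-q)^2}{(1-\lambda)q+\lambda p}\,d\mu .$$
By the Cauchy–Schwarz inequality, $\delta_\lambda(p,q)\ge\|p-q\|_1$.

**Lemma 3.2** *Suppose that a scheme uses bounded tilt parameters and satisfies $p_j-q_j\lesssim1/n$. Then*
$$\operatorname{Var}_Q(Z/\theta_n)^{1/2}\le(1+C/n)\Big(\sum_{j<n}\|\chi(p_j,q_j)\|_4^2\Big)^{1/2}+Cn^{-M}.$$

*Proof.* Let $\Lambda_j=\prod_{l<j}(p_l/q_l)(Y_{l+1})$. Since $q_j(y)\ge ce^{-C|y|}$, expanding the cube gives $\int(p_j/q_j)^3q_j\,d\mu\le1+Cn^{-2}$. Thus $\tilde E\Lambda_j^2=E_Q\Lambda_j^3\le1+C/n$. As $\Lambda_j$ is a $Q$-martingale,
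$$\operatorname{Var}_Q\Lambda_n=\sum_j\tilde E[\Lambda_j\,\chi(p_j,q_j)^2]\le(1+C/n)\sum_j\|\chi(p_j,q_j)\|_4^2 .$$
Finally $Z/\theta_n=\zeta\Lambda_n$, and $E_Q[(\zeta-1)^2\Lambda_n^2]=\tilde E[(\zeta-1)^2\Lambda_n]\le Cn^{-2M}$. ∎

**Lemma 3.3** *For fixed $\lambda$ and every scheme,*
$$\operatorname{Var}_Q(Z/\theta_n)^{1/2}\ge\Big((1-\lambda)\sum_{j<n}\big[\tilde E\,\delta_\lambda(p_j,q_j)\big]^2\Big)^{1/2}-Cn^{(1-M)/2}.$$

*Proof.* We use the argument of the Hammersley–Chapman–Robbins inequality. Write $\delta_j=\delta_\lambda(p_j,q_j)$ and
$$f_j=\frac{p_j-q_j}{\delta_j\,[(1-\lambda)q_j+\lambda p_j]}\quad\text{if }\delta_j\ge n^{-M/2},\qquad f_j=0\quad\text{otherwise.}$$
Then
$$|f_j|\le Cn^{M/2},\qquad\int f_j^2q_j\,d\mu\le\frac1{1-\lambda},\qquad\int f_j(p_j-q_j)\,d\mu\ge\delta_j-n^{-M/2}.$$
For deterministic $\sigma_j\ge0$ with $\sum\sigma_j^2=1$, put
$$V=\sum_j\sigma_j\Big(f_j(Y_{j+1})-\int f_jq_j\,d\mu\Big).$$
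Then $E_QV=0$, $E_QV^2\le(1-\lambda)^{-1}$ and $|V|\le Cn^{(M+1)/2}$. By Proposition 3.1(c),
$$\operatorname{Cov}_Q(Z/\theta_n,V)=\tilde E[\zeta V]\ge\sum_j\sigma_j\tilde E\delta_j-Cn^{(1-M)/2}.$$
Apply the Cauchy–Schwarz inequality and maximize over $\sigma$. ∎

From now on $M$ is taken so large, depending on $K$, that the last terms in these two lemmas are negligible.

## 4 Construction of the schemes

### 4.1 Quadrature near one minimizer

We use the following classical facts about Gauss quadrature [2, Chapter I].

**(G)** Suppose that $m_0,\dots,m_{2k-1}$ are real and that $(m_{l+l'})_{0\le l,l'<k}$ is positive definite. Then exactly one positive measure with at most $k$ atoms has these moments. It has exactly $k$ atoms, and its atoms and weights depend continuously on the moments. For the moments of $N(0,S)$, its moment of order $2k$ is smaller than the Gaussian one by $k!\,S^k$.

**Lemma 4.1** *Suppose that $\Phi_i$ is negative definite and the state is in $T_i$. In each of the cases*
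$$\text{(i) }d=1,\ m=2k-1;\qquad\text{(ii) }k=d+1,\ m=2;\qquad\text{(iii) }k=\tbinom{d+m}d,$$
*there is $q\in\mathcal M_k$, with bounded parameters and measurable in the state, such that $p^i_j-q\lesssim\varepsilon^{m+1}$. In case (i) it can be chosen so that, uniformly on $T_i$,*
$$n^k\chi(p_j^i,q)=\frac{k!}{(2k)!}|S|^k\tau_{2k}(a)+o(1).\tag{4.1}$$
*For $d=k=1$ these conclusions hold for either sign of $\Phi_i$.*

*Proof.* Let $\nu$ be a positive measure with at most $k$ atoms $z_l$, all bounded, and let $g(z)=\int e^{\langle z,z'\rangle}\nu(dz')$. Suppose that the moments of $\nu$ up to order $m$ equal the corresponding derivatives of $\varphi$ at $0$. Taylor's theorem then gives $\varphi(\varepsilon y)-g(\varepsilon y)\lesssim\varepsilon^{m+1}$. The function $e_a(y)g(\varepsilon y)$ is a positive combination of the tilts $e_{a+\varepsilon z_l}$, and its integral is $1+O(\varepsilon^{m+1})$. Normalizing it gives $q$.

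By (3.3), the required moments are within $O(\varepsilon)$ of those of $N(0,S)$. In case (i), $\nu$ is supplied by (G). In case (ii), take a suitable multiple of a linear image of the uniform law on the vertices of a centered regular simplex.

In case (iii), a linear change of variables reduces us to $S=I$. The Gaussian moment vector is interior to the convex cone generated by the vectors of monomials of degree at most $m$, evaluated at points of $\mathbb R^d$. Otherwise some nonzero nonnegative polynomial would have a nonpositive Gaussian mean. A neighborhood of this vector therefore lies in the cone generated by a fixed finite set of points. Carathéodory's theorem gives $\nu$ supported on at most $\binom{d+m}d$ of them. There are finitely many possible supports, so the choice can be made measurably.

To obtain (4.1), let $A=k!\,S^k/(2k)!$ and prescribe instead the moments
$$\varphi^{(l)}(0)-\varepsilon^{2k-l}A\,\pi_{2k,a}^{(l)}(0),\qquad0\le l\le2k-1 .$$
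These are again within $O(\varepsilon)$ of the Gaussian moments. By (G), $\varphi^{(2k)}(0)-g^{(2k)}(0)=k!\,S^k+o(1)$. Hence
$$n^k[\varphi(\varepsilon y)-g(\varepsilon y)]-A\pi_{2k,a}(y)\lesssim o(1).$$
Since $\int\pi_{2k,a}e_a\,d\mu=0$, the normalizing constant is $1+o(n^{-k})$, and (4.1) follows. For $k=1$ the single atom is $O(\varepsilon)$, so $g''(0)\to0$ whatever the sign of $S$. ∎

### 4.2 Sharing the tilts among the minimizers

At step $j$ we assign $k_i$ tilts to the $i$th minimizer, with $\sum k_i\le K$. If $k_i\ge1$, we replace $p_j^i$ either by $e_{a_i}$ or by a mixture from Lemma 4.1, always using $e_{a_i}$ outside $T_i$. Components with $k_i=0$ are dropped, and this is done only when their total weight is at most $n^{-2}$. We combine the remaining components with the weights $w_i(j)$ and normalize to obtain $q_j$. Then
$$p_j-q_j\lesssim\eta_j=\sum_iw_i(j)\,\eta^i_j,\qquad\chi(p_j,q_j)\le C\eta_j,$$
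where $\eta_j^i$ is $1$ for a dropped component, $1/n$ for $e_{a_i}$, and the rate in Lemma 4.1 otherwise. In particular $\eta_j\le C/n$, so Lemma 3.2 applies.

States outside $T_i$ may be ignored when estimating the $i$th term of $\eta_j$, because
$$\tilde E\big[w_i(j)^4;\ (X_j,t_j)\notin T_i\big]\le P^i\{(X_j,t_j)\notin T_i\}\le Ce^{-cn}.$$
Call the first index of largest weight the *leader*, and call step $j$ *undecided* if $s_j>n^{-2}$. Proposition 3.1(d) and Markov's inequality give
$$\sum_j\|s_j\|_4^2\le C,\qquad\sum_j\|1_{\{s_j>n^{-2}\}}\|_4^2\le C\log n.\tag{4.2}$$

**Proof of the upper bounds in Theorem 2.3.** For (a), take all $k_i=1$, so that $\eta_j\le1/n$.

For the first upper bound in (c), take all $k_i=1$ at undecided steps. At the other steps give $d+1$ tilts to the leader and none to the rest. Then $\eta_j\le n^{-1}1_{\{s_j>n^{-2}\}}+2n^{-3/2}$, and (4.2) applies.

For the second upper bound in (c), take all $k_i=\binom{d+m}d$, so that $\eta_j\le n^{-(m+1)/2}$. ∎

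**Proof of the upper bound in Theorem 2.4.** Use (4.1), with $k=K$ if $\Phi<0$ and $k=1$ if $\Phi>0$. Define
$$B_k(t)=\frac{k!\,\tau_{2k}(\alpha)}{(2k)!}\left|\frac{\Phi}{1+(1-t)\Sigma\Phi}\right|^k.$$
By (3.1) and Proposition 3.1(b), $n^k\|\chi(p_j,q_j)\|_4=B_k(t_j)+o(1)$ uniformly in $j$. Since $\int_0^1B_k^2\,dt=A_k$, Lemma 3.2 gives the result. ∎

**Proof of the upper bound in Theorem 2.5.** Here $k$ tilts give error $n^{-k}$. If $J$ does not divide $K$, give $m+1$ tilts to the leader and $m$ to each of the others. Then
$$\eta_j\le n^{-m-1}+s_jn^{-m}.$$
If $K=Jm$, give $m$ tilts to each minimizer at undecided steps. At the other steps give $m+1$ to the leader and $m-1$ to each of the rest, which is possible because $J\ge2$. Then
$$\eta_j\le n^{-m}1_{\{s_j>n^{-2}\}}+2n^{-m-1}.$$
In both cases (4.2) and Lemma 3.2 finish the proof. ∎

## 5 Lower bounds

### 5.1 Polynomial tests for mixtures

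Fix a nonzero smooth function $\omega\ge0$ with compact support in $B$. For a density $q$ and a polynomial $\pi$, define
$$[q,\pi]=\int q(y)\,(\pi(-D)\omega)(y)\,dy .$$
All polynomials below have degree bounded independently of $n$, and $|\pi|$ denotes the Euclidean norm of the coefficient vector. Since $\mu\ge c\,dy$ on $B$,
$$\big|[p,\pi]-[q,\pi]\big|\le C|\pi|\,\|p-q\|_1.\tag{5.1}$$
Let $\kappa(b)=\int\omega e_b\,dy>0$. For $q=\int e_b\,\rho(db)$, Fubini's theorem and integration by parts give
$$[q,\pi]=\int\pi(b)\kappa(b)\,\rho(db).\tag{5.2}$$

Now suppose that the state is in $T_i$, and put $\hat\pi_i(z)=\pi(a_i+\varepsilon z)$. Then $\pi(D)p_j^i(y)=e_{a_i}(y)(\hat\pi_i(D)\varphi)(\varepsilon y)$. By (3.3),
$$[p^i_j,\pi]=\kappa(a_i)\,\mathcal G_S(\hat\pi_i)+O(\varepsilon|\hat\pi_i|),\qquad\mathcal G_S(\pi)=\pi(D)e^{\langle z,Sz\rangle/2}\big|_{z=0}.\tag{5.3}$$
When $S$ is positive definite, $\mathcal G_S$ is expectation under $N(0,S)$.

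Say that a tilt $e_b$ *serves* $i$ if $|b-\alpha_i|<\Delta/3$. No tilt serves two indices.

**Lemma 5.1** *(a) If $\Phi_i$ has a positive eigenvalue and the state is in $T_i$, then $\|p^i_j-q\|_1\ge c/n$ for all $q\in\mathcal M_\infty$.*

*For the remaining parts, let $\mathcal I$ be a set of indices such that the state is in $T_k$ for every $k\in\mathcal I$. Let $p=\sum_{k\in\mathcal I}v_kp_j^k$ be a convex combination, let $i\in\mathcal I$, and let $q\in\mathcal M_K$ with $K$ finite.*

*(b) Suppose that $\Phi_k$ is negative definite for all $k\in\mathcal I$, and fix an integer $\ell\ge0$. If fewer than $\binom{d+\ell}d$ tilts of $q$ serve $i$, then $\|p-q\|_1\ge cv_in^{-\ell}$.*

*(c) If no tilt of $q$ serves $i$, then $\|p-q\|_1\ge cv_i-C\varepsilon$, whatever the $\Phi_k$.*

*Proof.* (a) Choose a unit vector $v$ with $\langle v,Sv\rangle\le-c$, and let $\pi(b)=\langle v,b-a_i\rangle^2$. Then $[q,\pi]\ge0$ by (5.2), while $[p_j^i,\pi]\le-c/n$ by (5.3). Apply (5.1).

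(b) By counting dimensions, there is a polynomial $\pi_0$ of degree at most $\ell$, with $|\pi_0|=1$, that vanishes at $(b-a_i)/\varepsilon$ for each tilt $e_b$ of $q$ serving $i$. Every other tilt $e_b$ of $q$ has $|b-a_i|\ge\Delta/5$. For such $b$, the affine function
$$l_b(x)=\langle x-b,\,a_i-b\rangle/|a_i-b|^2$$
vanishes at $b$, equals $1$ at $a_i$, and has bounded coefficients. Put
$$\pi(x)=\pi_0\big((x-a_i)/\varepsilon\big)\prod_bl_b(x).$$
Then $[q,\pi^2]=0$ and $|\pi^2|\le Cn^\ell$. By (5.3) and the equivalence of norms on polynomials of bounded degree, $[p^k_j,\pi^2]\ge c|\hat\pi_k|^2$ for every $k\in\mathcal I$. Since $|\hat\pi_i-\pi_0|=O(\varepsilon)$, we obtain $[p,\pi^2]\ge cv_i$. Apply (5.1).

(c) Use the same $\pi$ with $\pi_0=1$. Now $|\pi^2|\le C$, and (5.3) gives $[p_j^k,\pi^2]=\kappa(a_k)\pi(a_k)^2+O(\varepsilon)$ for every $k\in\mathcal I$. Since $\pi(a_i)=1$, the claim follows from (5.1). ∎

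In the next two proofs we use Lemma 3.3 with $\lambda=1/2$, together with $\delta_\lambda(p,q)\ge\|p-q\|_1$.

**Proof of the lower bounds in Theorem 2.3.** At step $0$ the state lies in every $T_i$, and $w_i(0)\ge c$. If $K<J$, some index is served by no tilt, so Lemma 5.1(c) gives $R_n(K)\ge c$. If $K<J\binom{d+m}d$, some index is served by fewer than $\binom{d+m}d$ tilts. In the negative definite case, Lemma 5.1(b) then gives $R_n(K)\ge cn^{-2m}$.

Next fix $i$ and let $n/2\le j<n$. Since $w_i(j)(1-w_i(j))\le s_j$,
$$E^i[1-w_i(j)]=\tilde E[w_i(j)(1-w_i(j))]/w_i(0)\le Ce^{-cn}.$$
Also $\tilde P\ge cP^i$. Hence, with $\tilde P$-probability bounded away from zero, the state is in $T_i$ and $\|p_j-p_j^i\|_1$ is exponentially small.

If $\Phi_i$ has a positive eigenvalue, Lemma 5.1(a) now gives $\tilde E\|p_j-q_j\|_1\ge c/n$. If $\Phi_i$ is negative definite and $K\le d$, Lemma 5.1(b) with $\mathcal I=\{i\}$ and $\ell=1$ gives the same bound. Summing the squares over $j$ yields $R_n(K)\ge c/n$ in both cases. ∎

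**Proof of the lower bound in Theorem 2.5.** Since $K<J(m+1)$, Theorem 2.3(c) gives $R_n(K)\ge cn^{-2m}$. It remains to treat $K=Jm$.

By (3.2) and Markov's inequality, the event $\sum_{l\le j}(1+|Y_l|)\le Cj$ has $\tilde P$-probability at least $1/2$. On this event, (3.2) also gives $w_i(j)\ge ce^{-Cj}$ for all $i$. Choose $c_0>0$ small enough. For $j\le c_0\log n$, on the same event, all weights are at least $1/n$ and the state lies in every $T_i$.

If at most $m$ tilts serve the leader, apply Lemma 5.1(b) with $\ell=m$ and $v_i\ge1/J$. Otherwise some other index is served by at most $m-1$ tilts, and we apply it with $\ell=m-1$ and $v_i\ge1/n$. In either case $\|p_j-q_j\|_1\ge cn^{-m}$. Summing over $j\le c_0\log n$ gives $R_n(K)\ge cn^{-2m}\log n$. ∎

### 5.2 The exact constants

**Lemma 5.2** *Let $d=J=1$ and fix $\lambda\in(0,1)$. Consider states that converge to $(t\beta,t)$ as $n\to\infty$, and let $p$ be the corresponding reference densities.*

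*(a) If $\Phi<0$, then $\liminf n^K\delta_\lambda(p,q)\ge B_K(t)$ for every sequence $q\in\mathcal M_K$.*

*(b) If $\Phi>0$, then $\liminf n\,\delta_\lambda(p,q)\ge B_1(t)$ for every sequence $q\in\mathcal M_\infty$.*

*Proof.* Pass to a subsequence attaining the lower limit, which we may assume finite. Note that $a\to\alpha$. In this proof $S$ denotes the limiting value $-\Phi/(1+(1-t)\Sigma\Phi)$.

(a) We have $\|p-q\|_1=O(\varepsilon^{2K})$. Write $q=\sum_k\rho_ke_{a+\varepsilon z_k}$, and apply (5.1)–(5.3) to $\pi(b)=((b-a)/\varepsilon)^l$ for $l\le2K-1$. It follows that the moments up to order $2K-1$ of the measure with mass $\rho_k\kappa(a+\varepsilon z_k)/\kappa(a)$ at $z_k$ converge to those of $N(0,S)$. By (G), its atoms and weights converge to those of the Gauss rule. In particular the $z_k$ are bounded.

Consequently $q(y)=e_a(y)g(\varepsilon y)$ with $g(z)=\sum_kv_ke^{z_kz}$, where the $v_k=\rho_ke^{H(a)-H(a+\varepsilon z_k)}$ also converge to the Gauss weights. Thus
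$$\varphi^{(2K)}(0)-g^{(2K)}(0)\to K!\,S^K.$$
By Taylor's theorem, $n^K(p-q)/e_a$ differs by $o(1)$, locally uniformly, from a polynomial of degree $2K$ whose leading coefficient tends to $A=K!\,S^K/(2K)!$. These polynomials are bounded in $L^1(B,dy)$. Along a further subsequence they converge to a polynomial $\pi$ with leading coefficient $A$.

Both $p$ and $q$ tend pointwise to $e_\alpha$. Fatou's lemma and the minimal norm property of monic orthogonal polynomials give
$$\liminf n^{2K}\delta_\lambda(p,q)^2\ge\int\pi^2e_\alpha\,d\mu\ge A^2\tau_{2K}(\alpha)^2=B_K(t)^2.$$

(b) Fix a compact interval $I\supset B$. On $I$ let $f$ be the monic quadratic orthogonal to $1$ and $y$ in $L^2(1_Ie_a\,d\mu)$, and set $f=0$ off $I$. This quadratic has two distinct real zeros.

Given $b$, let $l$ be the affine function that agrees with the convex function $e_b/e_a$ at these zeros. Then $f\cdot(e_b/e_a-l)\ge0$ everywhere. By orthogonality $\int fe_b\,d\mu\ge0$, and therefore $\int fq\,d\mu\ge0$.

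Let $\tau_I^2=\lim\int f^2e_a\,d\mu$. On $I$ we have $p=e_a[\varphi(0)+Sy^2/2n+o(1/n)]$, so
$$n\int fp\,d\mu\to S\tau_I^2/2<0.$$
Since $f$ is bounded and $\|p-q\|_1\to0$, we also have $\int f^2[(1-\lambda)q+\lambda p]\,d\mu\to\tau_I^2$. The Cauchy–Schwarz inequality gives $\liminf n\delta_\lambda(p,q)\ge|S|\tau_I/2$. Finally, $\tau_I\to\tau_2(\alpha)$ as $I\uparrow\mathbb R$. ∎

**Proof of the lower bound in Theorem 2.4.** Let $k=K$ if $\Phi<0$ and $k=1$ if $\Phi>0$, and fix $\eta>0$. By Lemma 5.2 and compactness, there is $r'>0$ such that, for large $n$, every $K$-scheme satisfies
$$n^k\delta_\lambda(p_j,q_j)\ge(1-\eta)B_k(t_j)\quad\text{whenever }(X_j,t_j)\in T(r').$$
Proposition 3.1(b) and Lemma 3.3 give $\liminf n^{2k-1}R_n(K)\ge(1-\lambda)(1-\eta)^2A_k$. Let $\eta$ and $\lambda$ tend to zero. ∎

## 6 Appendix. Construction of the reference distribution

We prove Proposition 3.1. In Steps 1–3 we assume $J=1$, in which case part (d) is trivial.

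**Step 1: The value function.** Let $U(x,1)=F(x)$ and, for $t<1$,
$$U(x,t)=\min_v\big[F(x+(1-t)v)+(1-t)L(v)\big].$$
Since $F$ is Lipschitz and $L$ is superlinear, minimizers exist, and both $v$ and $L(v)$ are uniformly bounded at minimizers. Convexity of $L$ gives
$$U(x,t)\le sL(v)+U(x+sv,t+s),\qquad0<s\le1-t,$$
with equality when $v$ is a minimizer. It follows that $U$ is Lipschitz and that $U_t\ge H(-DU)$ almost everywhere.

Let $\Gamma=\{(t\beta,t):0\le t\le1\}$. We claim that as $(x,t)$ tends to a point $(t_0\beta,t_0)$ of $\Gamma$, the optimal endpoints $z=x+(1-t)v$ tend to $\beta$. This is clear if $t_0=1$. Otherwise a limit $v$ of minimizers is a minimizer at $(t_0\beta,t_0)$. Its endpoint satisfies
$$(L+F)(z)\le t_0L(\beta)+(1-t_0)L(v)+F(z)\le(L+F)(\beta),$$
so $z=\beta$.

Near $\Gamma$, therefore, $F$ is smooth at the optimal endpoint. The first order condition gives $v=DH(-DF(z))$, that is,
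$$x=\Psi_t(z),\qquad\Psi_t(z)=z-(1-t)DH(-DF(z)).$$
The matrix $D\Psi_t(\beta)=\Sigma(\Sigma^{-1}+(1-t)\Phi)$ is invertible for $t\in[0,1]$ by Condition 2.1. Hence $(z,t)\mapsto(\Psi_t(z),t)$ is a diffeomorphism near $\{\beta\}\times[0,1]$. So $U$ is smooth in a neighborhood of $\Gamma$ in $\{t\le1\}$, where $DU=DF(z)$ and $U_t=H(-DU)$. Differentiating $DU=DF(z)$ gives (3.1).

**Step 2: Correction terms.** Put $h=1/n$. For smooth $u$ with bounded derivatives of positive order, let
$$N(x,t)=\log\int\exp\Big\{-\int_0^1\big(\langle Du,y\rangle+u_t\big)(x+shy,t+sh)\,ds\Big\}\mu(dy).$$
The exponent equals $-n[u(x+y/n,t+h)-u(x,t)]$. Take $u=\sum_{k=0}^Mh^ku_k$, with each $u_k$ of this type. Because $\mu$ has all exponential moments, $N$ has uniformly bounded derivatives in $h$ of every order.

The Taylor coefficient of $N$ of order $0$ is $H(-Du_0)-\partial_tu_0$. For $1\le k\le M$, the coefficient of order $k$ is
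$$-\partial_tu_k-\langle DH(-Du_0),Du_k\rangle+g_k,\tag{6.1}$$
where $g_k$ is a smooth function of the derivatives of $u_0,\dots,u_{k-1}$ at $(x,t)$. When $u_0=U$, the characteristics of (6.1) are the lines $t\mapsto\Psi_t(z)$. Integrating along them from $u_k(\cdot,1)=0$, we successively make all the expressions (6.1) vanish on some $T(4r_0)$.

We now extend these functions to the whole space. Let $\psi$ be a smooth cutoff equal to $1$ on $T(2r_0)$ and to $0$ off $T(3r_0)$. For $k\ge1$ replace $u_k$ by $\psi u_k$. Let $\bar U$ be a convolution of $U$ with a smooth kernel that samples only earlier times, and set
$$u_0=\bar U+\psi(U-\bar U).$$
Jensen's inequality gives $\bar U_t\ge H(-D\bar U)$. As the kernel shrinks, $\bar U\to U$ uniformly, and in $C^1$ on $T(3r_0)$. Given $\eta>0$, we can therefore choose the kernel so that, for large $n$,
$$N\le\eta+C/n,\qquad u(\cdot,1)\le F+\eta,\qquad|Du|\le\operatorname{Lip}(F)+2\tag{6.2}$$
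everywhere. Moreover,
$$|N|\le Cn^{-M-1}\ \text{ on }T(r_0),\qquad u(x,1)=F(x)\ \text{ for }|x-\beta|\le r_0.\tag{6.3}$$
Part (a) holds by construction.

**Step 3: Parts (b) and (c).** On $T(r_0)$, (3.2) shows that the conditional mean of an increment is $DH(-DU)+O(1/n)$. The field $DH(-DU)$ is Lipschitz there and equals $\beta$ on $\Gamma$. By Gronwall's inequality, leaving $T(r)$ for a given $r\le r_0$ requires the martingale formed by the centered increments to reach size $c'n$.

By the last bound in (6.2), the increments have conditional exponential moments bounded independently of $\eta$. The exponential form of Doob's inequality now proves (b), with a rate $c$ that does not depend on $\eta$. Fix $\eta<c/8$, where $c$ is the rate for $r=r_0$.

Telescoping the transition densities gives $G\,dP=e^{-nu(0,0)}\xi\,dP^1$, where
$$\xi=\exp\Big\{\sum_{j<n}N(X_j,t_j)+n[u(X_n,1)-F(X_n)]\Big\}.$$
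By (6.3), $\xi=1+O(n^{-M})$ on paths that stay in $T(r_0)$. By (6.2), $\xi\le Ce^{2\eta n}$ on all paths. Hence
$$E^1|\xi-1|^4\le Cn^{-4M},\tag{6.4}$$
and (c) holds with $\zeta=\xi/E^1\xi$. Note also that $u(0,0)=\gamma+O(1/n)$.

**Step 4: Several minimizers.** Choose smooth functions $f_k:\mathbb R^d\to[0,1]$ with disjoint compact supports and $f_k=1$ near $\beta_k$. Let $F_i=F+\sum_{k\ne i}f_k$. Then $F_i=F$ near $\beta_i$, the only minimizer of $L+F_i$ is $\beta_i$, and $\min_iF_i=F$. Steps 1–3 applied to $F_i$ give $u^i$, $P^i$ and $\xi_i$ satisfying (a), (b) and (6.4).

Let $w_i(0)$ be proportional to $e^{-nu^i(0,0)}$. These weights are bounded below, since $u^i(0,0)=\gamma+O(1/n)$ for every $i$. With $G_i=e^{-nF_i(X_n)}$, the measure $G\,dP$ is a constant multiple of $\xi\,d\tilde P$, where
$$\xi=\frac{G}{\sum_iG_i}\sum_iw_i(n)\xi_i .$$
The first factor lies in $[1/J,1]$. It equals $1+O(e^{-n})$ when $X_n$ is near a minimizer, and by (b) this fails with exponentially small $\tilde P$-probability. For the second factor, convexity and (6.4) give
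$$\tilde E\Big|\sum_iw_i(n)(\xi_i-1)\Big|^4\le\sum_iw_i(0)E^i|\xi_i-1|^4\le Cn^{-4M}.$$
This proves (c), with $\zeta=\xi/\tilde E\xi$.

**Step 5: Part (d).** We have $s_j\le\sum_{i\ne k}\sqrt{w_i(j)w_k(j)}$. It therefore suffices to bound $\int\sqrt{dP^i\,dP^k}$ for $i\ne k$, with both laws restricted to the first $j$ increments.

Let $T_i$ be as chosen in Section 3.1, a choice that uses only part (a). At states in $T_i\cap T_k$ we have $|a_i-a_k|\ge\Delta/2$. By (3.2) and the strict convexity of $H$, at such states
$$\int\sqrt{p^i_lp^k_l}\,d\mu\le1-c.$$
Paths that remain in $T_i\cap T_k$ before step $j$ thus contribute at most $(1-c)^j$. Every other path leaves $T_i$ or $T_k$. By (b) and the Cauchy–Schwarz inequality, those paths contribute at most $Ce^{-cn}$. This proves (d). ∎
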